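\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}

\title{The Multipliers of Conjugate SMO Need Not Converge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a singular kernel matrix, Conjugate SMO is known to have a subsequence of iterates that converges to a dual optimum. We show that this cannot be extended to the whole sequence. The algorithm is run from zero, in exact arithmetic, with zero stopping tolerance and with ties broken by index. We give a Gaussian SVM with ten patterns, two of them equal, on which second order Conjugate SMO makes a multiplier cycle forever through four values. We also give a linear SVM on which, under both first and second order selection, a multiplier travels between $0$ and $C$ infinitely often. Finally, we find how often the method has to be restarted to prevent this. If the conjugate direction at iteration $k$ is at most $\ell(k)$ iterations old, then $\ell(k)=o(k)$ gives convergence on every problem, while $\liminf \ell(k)/k>0$ does not.
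\end{abstract}

\section{Introduction}

Kernel Support Vector Machines (SVMs) are usually trained by Sequential Minimal Optimization (SMO), which changes two dual multipliers at a time \citep{fan}. The Conjugate SMO (CSMO) algorithm of \citet{csmo} adds a multiple of the previous direction to the SMO one, so that consecutive directions are conjugate. This is cheap and often shortens training considerably, and a three-term variant has been proposed since \citep{yu}.

The convergence theory of \citet{csmo} has two levels. If the kernel matrix is positive definite and the optimum is non-degenerate, the first order iterates converge linearly. If the matrix is only semidefinite, the dual values and the primal vectors converge, but for the multipliers only a convergent subsequence is obtained. The semidefinite case includes every linear SVM with more patterns than features and every sample with a repeated pattern. Moreover, the multipliers are what a dual solver returns, and they determine which patterns are kept as support vectors.

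One may suspect that the subsequence is an artifact of the proof, since both ingredients of CSMO cope well with singular matrices. The iterates of cyclic coordinate descent converge on box constrained convex quadratics \citep{luo}; see \citet{wang} and \citet{gladin} for global rates on SVM duals without offset. Conjugate gradients also converge on consistent singular systems \citep{hayami}. The closest negative results we know are those of \citet{bolte1} and \citet{bolte2}, who show that exact line search descent and Frank--Wolfe, among other methods, may have non-convergent iterates. Their objectives, however, are non-quadratic functions interpolated from infinitely many prescribed level sets. An SVM dual is a quadratic, and its finitely many coefficients have to force every greedy choice of an infinite run.

We show that the subsequence is nevertheless necessary. Our contributions are:
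\begin{enumerate}
\item A Gaussian classification problem with a single repeated pattern on which the second order CSMO multipliers do not converge. Without repetitions a Gaussian kernel matrix is positive definite and they do converge, so no smaller degeneracy is possible.
\item A linear classification problem with distinct patterns on which, under either selection rule, a multiplier equals $0$ infinitely often and $C$ infinitely often. Thus CSMO may never settle on a set of support vectors.
\item A sharp order for restarts. Limiting the age of the conjugate direction at iteration $k$ to $o(k)$ restores convergence on every problem, and a limit $\delta k$ does not, however small $\delta>0$ is.
\end{enumerate}
All results refer to exact arithmetic, zero stopping tolerance, the usual starting point $\alpha^0=0$ and ties broken by index.

Section~\ref{sec:csmo} recalls the algorithm. The two examples are built in Section~\ref{sec:non}, restarts are studied in Section~\ref{sec:restart}, and Section~\ref{sec:disc} discusses the scope of the results.

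\section{SVM Duals and Conjugate SMO}\label{sec:csmo}

\subsection{Dual Problem and Working Set Selection}

Consider $N$ patterns with labels $y_i=\pm1$ and feature vectors $x_i$, and let $Q_{ij}=y_iy_j\ip{x_i}{x_j}$. The dual problem is
\begin{equation}\label{dual}
\min_\alpha\ \Theta(\alpha)=\tfrac12\alpha^\top Q\alpha-s^\top\alpha
\quad\text{subject to}\quad 0\le\alpha_i\le C,\quad \sum_i y_i\alpha_i=0 .
\end{equation}
In classification $s_i=1$, and other choices of $s$ cover regression. We write $w=\sum_i\alpha_iy_ix_i$ and call
\[
\sigma_i=-y_i\nabla\Theta(\alpha)_i=y_is_i-\ip{w}{x_i}
\]
the \emph{score} of pattern $i$. Let $I_L$ and $I_U$ be the sets of indices for which the box allows $y_i\alpha_i$ to increase and to decrease, respectively. A feasible $\alpha$ is optimal if and only if
$\Delta(\alpha)=\max_{I_L}\sigma_i-\min_{I_U}\sigma_i\le0$.

Both selection rules take as $L$ the index in $I_L$ with the largest score. The \textbf{first order} rule takes as $U$ the index in $I_U$ with the smallest score. The \textbf{second order} rule of \citet{fan}, which is the one implemented by \citet{csmo}, maximizes
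\[
\frac{(\sigma_L-\sigma_U)^2}{\|x_L-x_U\|^2}\qquad\text{over } U\in I_U \text{ with } \sigma_U<\sigma_L ,
\]
a zero denominator being replaced by a fixed positive constant. Ties go to the smallest index. Any other fixed priority is covered by reordering the sample.

\subsection{Conjugate Updates and Restarts}

Let $d^k=y_Le_L-y_Ue_U$ be the SMO direction at $\alpha^k$, and write $\|p\|_Q^2=p^\top Qp$. Starting at $\alpha^0=0$, CSMO sets
\begin{equation}\label{update}
p^k=d^k+\gamma_kp^{k-1},\qquad
\gamma_k=-\frac{(d^k)^\top Qp^{k-1}}{\|p^{k-1}\|_Q^2},\qquad
\alpha^{k+1}=\alpha^k+\rho_kp^k ,
\end{equation}
where $\rho_k\ge0$ minimizes $\Theta$ along $p^k$ inside the box. The step is \emph{clipped} if it is shorter than the unconstrained one, which is infinite when $\|p^k\|_Q=0$. At the first iteration and after each clipped step the method \emph{restarts}, that is, it takes $p^k=d^k$. It stops only if $\Delta(\alpha^k)\le0$. In feature space, \eqref{update} moves $w$ along the component of $x_L-x_U$ orthogonal to the previous direction.

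Both examples rest on the following observation. If a pattern is no longer selected and there are no restarts, its entry in $p^k$ is multiplied by $\gamma_k$ at each iteration. The increments of its multiplier are then multiplied by $\gamma_k\rho_k/\rho_{k-1}$. When the other multipliers can compensate these increments along a null vector of $Q$, the objective does not see them, and they need not decay.

\section{Non-convergence of Conjugate SMO}\label{sec:non}

\subsection{A Gaussian SVM with One Repeated Pattern}

\begin{proposition}\label{gauss}
There are $C>0$ and a classification sample of ten patterns in $\R^8$, exactly two of which coincide and have the same label, with the following property. For the kernel $\exp(-\|X-X'\|^2)$, second order CSMO makes no clipped step after its second iteration, and one multiplier is eventually periodic with four distinct values.
\end{proposition}

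\begin{proof}
We build the example for a linear kernel and transfer it at the end.

\emph{The trajectory.} Give $\R^4$ the inner product $\ip{r}{v}=r^{(1)}v^{(1)}+2r^{(2)}v^{(2)}+r^{(3)}v^{(3)}+2r^{(4)}v^{(4)}$, and consider the basis
\[
v_1=(3,0,-1,0),\quad v_2=(-2,2,-1,0),\quad v_3=(-2,2,-1,-1),\quad v_4=(1,0,-1,-1).
\]
Let $z_1=2v_1$, and define $z_2,z_3,z_4$ by
\[
\ip{r}{z_2}=-14r^{(1)}-r^{(2)}+5r^{(4)},\quad
\ip{r}{z_3}=4r^{(1)}+r^{(2)}+2r^{(4)},\quad
\ip{r}{z_4}=7r^{(1)}-5r^{(3)}-8r^{(4)}.
\]
With $P_{-1}=0$, the rows of Table~\ref{tab} satisfy
\begin{equation}\label{rows}
P_j=P_{j-1}+c_jv_{a_j},\qquad P_j\perp P_{j-1},\qquad r_{j+1}=r_j-\tau_jP_j,\qquad r_{j+1}\perp P_j .
\end{equation}
The last row gives $r_9=r_5/3$ and $P_8=P_4/3$. We can therefore continue the table forever by repeating rows 5 to 8, dividing $r_j$, $c_j$ and $P_j$ by 3 each time. The values $\tau_j=2,3,4,-9$ repeat unchanged. Since $r_j\perp P_{j-1}$, we have $c_j\ip{r_j}{v_{a_j}}=\tau_j\|P_j\|^2$, so $\ip{r_j}{v_{a_j}}$ is nonzero and has the sign of $c_j\tau_j$.

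\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{clrrrrcrlr}
\toprule
$j$ & $r_j$ & $|z_1|$ & $z_2$ & $z_3$ & $z_4$ & $a_j$ & $c_j$ & $P_j$ & $\tau_j$\\
\midrule
0 & $9\,(18,6,-12,-7)$ & $132$ & $-293$ & $64$ & $\mathbf{242}$ & 4 & $-1$ & $(-1,0,1,1)$ & $-99$\\
1 & $9\,(7,6,-1,4)$ & $\mathbf{44}$ & $-84$ & $42$ & $22$ & 1 & $1$ & $(2,0,0,1)$ & $33$\\
2 & $3\,(-1,18,-3,1)$ & $0$ & $1$ & $\mathbf{16}$ & $0$ & 3 & $1$ & $(0,2,-1,0)$ & $25$\\
3 & $(-3,4,16,3)$ & $50$ & $\mathbf{53}$ & $-2$ & $-125$ & 2 & $-1$ & $(2,0,0,0)$ & $-\frac32$\\
4 & $(0,4,16,3)$ & $\mathbf{32}$ & $11$ & $10$ & $-104$ & 1 & $-\frac23$ & $(0,0,\frac23,0)$ & $24$\\
\midrule
5 & $(0,4,0,3)$ & $0$ & $\mathbf{11}$ & $10$ & $-24$ & 2 & $\frac23$ & $(-\frac43,\frac43,0,0)$ & $2$\\
6 & $\frac13(8,4,0,9)$ & $48$ & $-71$ & $\mathbf{54}$ & $-16$ & 3 & $-\frac23$ & $(0,0,\frac23,\frac23)$ & $3$\\
7 & $\frac13(8,4,-6,3)$ & $60$ & $-101$ & $42$ & $\mathbf{62}$ & 4 & $\frac23$ & $(\frac23,0,0,0)$ & $4$\\
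8 & $\frac13(0,4,-6,3)$ & $\mathbf{12}$ & $11$ & $10$ & $6$ & 1 & $-\frac29$ & $(0,0,\frac29,0)$ & $-9$\\
\bottomrule
\end{tabular}
\caption{The trajectory of Proposition~\ref{gauss}. The four columns after $r_j$ give $|\ip{r}{z_1}|$, $\ip{r}{z_2}$, $\ip{r}{z_3}$ and $\ip{r}{z_4}$, where $r$ is the integer vector in parentheses.}
\label{tab}
\end{table}

\emph{The sample.} We take $\kappa>0$ small, then $M$ large, and then $C$ large. Add orthonormal vectors $o_0,\dots,o_4$ orthogonal to $\R^4$. With $\kappa_1=4$ and $\kappa_2=\kappa_3=\kappa_4=\kappa$, let
\[
x_a^+=z_a+Mo_a,\qquad x_a^-=x_a^+-\kappa_av_a\qquad(a=1,\dots,4)
\]
have labels $+1$ and $-1$. These eight vectors are linearly independent, so their span contains a $\bar w$ with $\ip{\bar w}{x_a^\pm}=\pm1$. Put
\[
w^1=\frac{2v_2}{13\kappa},\qquad z=\frac{\bar w+o_0-r_0-w^1}{C}.
\]
Then $z\perp v_2$, because $\ip{\bar w}{v_2}=2/\kappa$, $\ip{r_0}{v_2}=0$ and $\|v_2\|^2=13$. The two remaining patterns are $x_0=x_1^+-z$, with label $-1$, and a copy $\hat x$ of $x_1^+$, with label $+1$. We list $x_2^+$ first and $\hat x$ last.

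\emph{The first two iterations.} At $\alpha=0$ the scores equal the labels. Thus $L$ is $x_2^+$ and $U$ is the nearest negative pattern, $x_2^-$. Both multipliers become $2/(13\kappa^2)$, and $w=w^1$.

Now the score of $x_a^+$ is $1+2\ip{-v_2}{z_a}/(13\kappa)$, and the products $\ip{-v_2}{z_a}$ are $10,-26,6,9$. The only negative pattern in $I_L$ is $x_2^-$, which has the score of $x_2^+$. Hence $L$ is $x_1^+$. Its score exceeds that of $x_0$ by 2 and $\|z\|$ is a constant times $1/C$, so $U$ is $x_0$. We have $\gamma_1=0$ since $z\perp v_2$, and the unconstrained step $2/\|z\|^2$ exceeds $C$. Both multipliers are therefore clipped at $C$, and CSMO restarts at $w=\bar w+o_0-r_0$.

\emph{The later selections.} Suppose that $w=\bar w+o_0-r_j$. The pattern $x_0$ is not in $I_U$, and its score is that of $\hat x\in I_L$ minus $2+O(1/C)$, so it is not selected. Every other pattern $x$ has score $\ip{r_j}{x}$. This is $\pm\ip{r_j}{z_1}$ in pair 1, and $\ip{r_j}{z_a}+O(\kappa\|r_j\|)$ in pair $a\ge2$. The $r_j$ lie on nine rays, so for small $\kappa$ the table shows that the largest score is in pair $a_j$. The second order quotient within that pair is $\ip{r_j}{v_{a_j}}^2/\|v_{a_j}\|^2>0$, while between different pairs it is $O(\|r_j\|^2/M^2)$. Thus pair $a_j$ is selected whenever the box allows it.

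In rows 0 to 3, where the four pairs are used in turn, $c_j\tau_j>0$. There the SMO direction increases both multipliers, which is allowed even if they are zero. In row 1 the pattern $x_1^+$ is at its upper bound, so $L$ is $\hat x$. In row 4, $L$ is $x_1^-$ and both copies are in $I_U$, so the tie goes to $x_1^+$. We check next that no step is clipped and that, after row 4, all multipliers except that of $x_0$ lie in $(0,C)$. By induction, $\hat x$ is then never selected again and, by \eqref{rows}, CSMO follows the table.

\emph{The multipliers.} In row $j$, the multiplier of a pattern of pair $a$ changes by $\tau_j/\kappa_a$ times its \emph{coefficient}, the sum of the $c_i$ over the rows $i\le j$ in which that pattern was selected. The accumulated changes after rows $0,\dots,4$, multiplied by $\kappa_a$, are
\[
\begin{array}{l|rrrrr}
x_4^\pm & 99&66&41&42.5&18.5\\
x_3^\pm & 0&0&25&23.5&47.5\\
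x_2^\pm & 0&0&0&1.5&-22.5\\
\hat x & 0&33&58&56.5&80.5\\
x_1^+ & 0&0&0&0&-16
\end{array}
\]
and those of $x_1^-$ are the sum of the last two lines.

From row 5 on, the five coefficients have modulus at most 1. That of $\hat x$ is always 1. Each of the others changes every fourth row, and before its first such change the corresponding quantity above moves by at most 6. Four consecutive $\tau_j$ add up to zero, and fewer add up to at most 9 in modulus. Hence each of the five quantities stays within 15 of its last displayed value. The multipliers of pair 2 start at $2/(13\kappa^2)$, that of $x_1^+$ starts at $C$, and the others start at $0$. So for $2/(13\kappa)>38$ and large $C$ the box is never reached again.

The multiplier of $\hat x$ therefore runs forever through $82.5/4$, $85.5/4$, $89.5/4$ and $80.5/4$.

\emph{The Gaussian kernel.} We use the classical description of Euclidean distances by Gram matrices \citep{schoenberg}. The nine distinct patterns are linearly independent. Number them $x_0,\dots,x_8$, and let $D_{ij}=\|x_i-x_j\|^2$ and $D'_{ij}=-\log(1-\varepsilon D_{ij})$. As $\varepsilon\to0$, the $8\times8$ matrix $(D'_{i0}+D'_{j0}-D'_{ij})/(2\varepsilon)$ tends to the Gram matrix of the $x_i-x_0$, so it is positive definite for small $\varepsilon>0$. Hence there are $X_0,\dots,X_8\in\R^8$ with $\|X_i-X_j\|^2=D'_{ij}$, and their Gaussian kernel is $1-\varepsilon D_{ij}$.

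Repeat the pattern corresponding to $x_1^+$. On the hyperplane $\sum y_i\alpha_i=0$, the Gaussian dual objective at $\alpha/(2\varepsilon)$ equals the linear one at $\alpha$ divided by $2\varepsilon$. Score differences are unchanged, and all second order denominators are multiplied by $2\varepsilon$. With the bound $C/(2\varepsilon)$, the Gaussian iterates are thus $\alpha^k/(2\varepsilon)$.
\end{proof}

\subsection{A Multiplier That Crosses the Box Infinitely Often}

The previous example keeps its conjugate direction forever. One might hope that larger oscillations would end by themselves, because reaching a bound erases that direction. This is not the case.

\begin{proposition}\label{sweep}
There is a classification problem with a linear kernel and distinct patterns on which first and second order CSMO generate the same infinite sequence, and one multiplier equals $0$ infinitely often and $C$ infinitely often. Moreover, $\|\alpha^{k+1}-\alpha^k\|\to0$, and the limit points of $\alpha^k$ form a segment of dual optima along which that multiplier takes every value in $[0,C]$.
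\end{proposition}

We first remove the labels and the equality constraint. Consider a finite set of nonzero vectors in a Euclidean space, called \emph{atoms}, with weights $\lambda_a\in[0,1]$, and a residual vector $r$. The signed atom $+a$ is admissible if $\lambda_a<1$, and $-a$ is admissible if $\lambda_a>0$.

A step of the \emph{atom iteration} selects the admissible signed atom having the largest product with $r$. It adds to it the multiple of the previous direction that makes the sum $P$ orthogonal to that direction, and it stores $P$ as a formal combination of atoms. It then replaces $r$ by $r-\rho P$ and adds $\rho$ times the coefficients of $P$ to $\lambda$, where $\rho$ minimizes $\|r-\rho P\|$. Clipping and restarts are as in CSMO. We say that $a$ \emph{wins at} $r$ if $\ip{r}{a}>|\ip{r}{a'}|$ for every other atom $a'$.

\begin{proposition}\label{realize}
Let $0\le\lambda_a^\circ<1$ for all $a$, and assume that every atom with $\lambda_a^\circ>0$ wins at itself. Then there is a $\delta>0$ with the following property. Suppose that $\|r^\circ\|\le\delta$ and that the atom iteration started at $(r^\circ,\lambda^\circ)$ always has a unique best admissible signed atom, with positive product. For every $k_0$ there is a linear classification problem with distinct patterns on which both CSMO rules make the same $k_0$ or more initial iterations, all with $p^k=d^k$, and then reproduce that atom iteration. Each atom corresponds to two multipliers, $C\lambda_a$ and $C(1-\lambda_a)$, and the other multipliers stay fixed.
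\end{proposition}

\begin{proof}
\emph{Reaching $\lambda^\circ$ from zero.} Let $n$ be a large integer and $\delta=1/n$. Form a list $z_1,z_2,\dots$ as follows. For each atom with $\lambda_a^\circ>0$, write $n$ times the two-term block $(-\lambda_a^\circ a/n,\ 0)$. Then write $k_0$ zeros, and finally $-r^\circ$. With new orthonormal directions $o_l$, add the atoms $z_l+o_l/n$. Start with all weights zero and with residual $n\sum_l\phi_lo_l$, where the $\phi_l$ are strictly decreasing and lie in $(n^{-3/2},2n^{-3/2})$.

Let $\pi$ be the component of the residual in the original space. The product of the residual with the $l$-th new atom is $\phi_l-\lambda_l/n^2+\ip{\pi}{z_l}$. While $\|\pi\|=O(1/n)$, this equals $\phi_l+O(n^{-2})$ and is positive, with constants independent of $k_0$. Hence a step along a new atom is clipped at weight 1, and that atom is not selected again.

Whenever $\pi=0$, the first unused new atom is selected. If it is the first of a block, it leaves $\pi=\lambda_a^\circ a/n$ and causes a restart. Now $a$ wins, because it wins at itself among the original atoms and its product has order $1/n$. Its step adds $\lambda_a^\circ/n$ to $\lambda_a$ and restores $\pi=0$. The second atom of the block is orthogonal to $a$, so it is used without modification and causes another restart. At the end of the list we have $\lambda=\lambda^\circ$ on the original atoms, $\pi=r^\circ$ and a restart. From then on $\|\pi\|$ does not increase, so the original iteration is reproduced.

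\emph{From atoms to patterns.} Let $a_1,\dots,a_J$ be all the atoms, old and new, and let $r^{\rm in}$ be the initial residual. Take two further orthonormal directions $o,o'$ and $M>1+\max\|a_i\|$. The positive patterns are
\[
x_i=iMo+a_i/2,\qquad x_i'=iMo-a_i/2 .
\]
The negative ones are $x_i''=x_i'-o'$ for $i<J$, and $x_J''=x_J'-o'+r^{\rm in}$. List the $x_i'$ first, order each group by $i$, and let $C$ be small.

We claim that iteration $i=1,\dots,J$ selects $x_i'$ and $x_i''$ and is clipped at $C$. Before it we have $w=(i-1)Co'$, so all positive patterns have score 1 and all negative ones have score $-1+(i-1)C$. Thus $L$ is $x_i'$. Among the negative patterns in $I_U$, $x_i''$ is both the first and the nearest, so it is $U$ for both rules. The unconstrained step exceeds $C$ when $C$ is small, which proves the claim.

From then on, if $x_i$ and $x_i'$ have multipliers $C\lambda_i$ and $C(1-\lambda_i)$, then $w=C(Jo'-r)$ with $r=r^{\rm in}-\sum\lambda_ia_i$, and their scores are $1\pm C\ip{r}{a_i}/2$. The negative patterns are not in $I_U$ and have scores $-1+O(C)$, so they are not selected. One member of a pair is in $I_L$ exactly when the other is in $I_U$. Therefore $L$ corresponds to the best admissible signed atom, and its partner has both the smallest score in $I_U$ and the smallest distance to it. Both rules select that partner, and \eqref{update} becomes the atom iteration.
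\end{proof}

We now build the atoms. They consist of a cycle that pushes a weight $\lambda_b$ across $[0,1]$, two atoms that enter the cycle, and some return atoms that reverse the sign of the residual after each clipped step.

\emph{The cycle.} Fix an integer $m\ge8$ and $\beta\in\{1,\sqrt2\}$. The value $\beta=1$ gives Proposition~\ref{sweep}, and $\beta=\sqrt2$ will be needed in Section~\ref{sec:restart}. Put
\[
q=2^{-1/m},\qquad \gamma=\beta/q,\qquad \omega=\sqrt{1-q^2}.
\]
Let $V=\R^{2m}$ be spanned by unit vectors $u_j$, indexed modulo $2m$, with $\ip{u_j}{u_{j+m}}=-1/2$ and all other pairs orthogonal. Define
\[
a_j=u_j-\gamma u_{j-1},\qquad r_k=\sum_{i\ge k}q^iu_i,\qquad \bar r_k=\frac{r_k+r_{k+1}}2 .
\]
Similar geometric tails over a cyclic family of directions are used by \citet{kuruzov} to slow down subspace methods on strongly convex functions. We have $r_{k+2m}=r_k/4$, and summing the series gives
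\begin{equation}\label{prod}
\ip{r_k}{u_j}=q^j\quad(k\le j<k+m),\qquad \ip{r_k}{u_j}=0\quad(k+m\le j<k+2m).
\end{equation}
In particular $r_{k+1}\perp u_k$, and hence $\omega\|r_k\|=q^k$. The zeros in \eqref{prod} also show that no two of the vectors $r_k,\bar r_k$ with $0\le k<2m$ are parallel.

By \eqref{prod}, $q^{-k}\ip{r_k}{a_{k+i}}$ equals $1$ for $i=0$, $q^{i-1}(q-\gamma)$ for $0<i<m$, $-\gamma q^{m-1}$ for $i=m$, and $0$ for $m<i<2m$. Since $\beta<2q^3$, both $\gamma-q$ and $\gamma q^{m-1}$ lie in $(0,q)$. Thus
\begin{equation}\label{cyc}
\ip{r_k}{a_k}=q^k,\qquad \ip{r_{k+1}}{a_k}=0,\qquad |\ip{r_k}{a_j}|<q^{k+1}\quad(j\not\equiv k).
\end{equation}

\emph{The entry.} Let $B=1/2$ if $\beta=1$, and $B=1/(\beta-1)$ if $\beta=\sqrt2$. For a small $\xi>0$ put $\eta=1-\xi/4$ and $\chi=\sqrt{2(B+\xi\gamma^{m-1})}$. With a unit vector $o\perp V$, add the atoms
\[
b=\frac{3}{2\chi}\,o,\qquad h=\eta\Big(u_0-\frac2\chi\,o\Big).
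\]
Let $r_k'=r_k-\xi u_{m-1}$ for $0\le k<m$, let $r_k'=r_k$ for $k\ge m$, and let $W=r_0'+\chi o$.

\emph{The return.} For $0\le k<2m$ choose $Z_k\in V$ with $\ip{Z_k}{r_0'}=0$ and $\ip{Z_k}{\bar r_k}=1$. This is possible because, for small $\xi$, $r_0'$ is not parallel to $\bar r_k$. Take new orthonormal directions $o_k',o_k''$ and a small $\varepsilon$ that is a power of $1/2$. The atoms
\[
f_k=o_k'+2\varepsilon Z_k-2\varepsilon^2\|Z_k\|^2o_k'',\qquad g_k=o_k''+\varepsilon Z_k
\]
are orthogonal to each other, to $W$ and to $b$. Set
\[
S_k=-\varepsilon^3W+\nu_kg_k,\qquad R_k=S_k+\frac{2\varepsilon}{\|f_k\|^2}f_k,\qquad
t_k=\frac{\omega\,(\bar r_k-R_k)}{\|\bar r_k\|},
\]
where $\nu_k=\varepsilon+O(\varepsilon^2)$ is the larger root of
\[
\|g_k\|^2\nu^2-\varepsilon\nu+\varepsilon^3\ip{\bar r_k}{W}+\varepsilon^6\|W\|^2=0 .
\]
This equation says that $\bar r_k-S_k\perp S_k$. Since also $\ip{\bar r_k}{f_k}=2\varepsilon$ and $f_k\perp S_k$, the vector $t_k$ is orthogonal to $f_k$ and $S_k$, and so to $R_k$. We add the $t_k$ as the last atoms. Consecutive atoms in the list $t_k,f_k,g_k,b$ are orthogonal, and exact steps along the first three give
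\begin{equation}\label{return}
\bar r_k\ \longrightarrow\ R_k\ \longrightarrow\ S_k\ \longrightarrow\ -\varepsilon^3W .
\end{equation}

The next result shows that the greedy rule follows the intended route.

\begin{proposition}\label{wins}
If $\xi$ and then $\varepsilon$ are small enough, $b$ wins at $W$, $h$ wins at $r_0'$, and $a_k$ wins at $r_k'$ for $k\ge1$. For $0\le k<2m$, the atoms $t_k$, $f_k$ and $g_k$ win at $\bar r_k$, $R_k$ and $S_k$, respectively. Every atom other than $b$ wins at itself.
\end{proposition}

\begin{proof}
Up to positive scaling these are finitely many strict inequalities, so it is enough to check them in the limit $\varepsilon\to0$. In that limit $f_k=o_k'$, $g_k=o_k''$, $t_k=\omega\bar r_k/\|\bar r_k\|$, $R_k/\varepsilon=2o_k'+o_k''$ and $S_k/\varepsilon=o_k''$. The claims about $f_k$ and $g_k$ are then clear, and these atoms have zero product with all the remaining vectors.

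At $r_k$ we have $|\ip{r_k}{t_j}|<\omega\|r_k\|=q^k$ by the Cauchy--Schwarz inequality, $0\le\ip{r_k}{h}\le\eta q^k$ by \eqref{prod}, and $\ip{r_k}{b}=0$. With \eqref{cyc}, this shows that $a_k$ wins at $r_k$. For $1\le k<m$, the vector $r_k'$ is orthogonal to $h$ and $b$, and the other inequalities persist for small $\xi$.

At $r_0'$ the product with $h$ is $1-\xi/4$ and that with $a_0$ is $1-\gamma\xi/2$, which is smaller. The other products stay bounded away from 1 in modulus as $\xi\to0$, so $h$ wins. At $W$ the products with $b$ and $h$ are $3/2$ and $-\eta$, and the others are as at $r_0'$, so $b$ wins.

At $\bar r_k$, \eqref{prod} and \eqref{cyc} bound the products with $h$ and the $a_j$ by $q^{k+1}$ in modulus, and that with $b$ is zero. On the other hand, $\ip{\bar r_k}{t_k}=\omega\|\bar r_k\|>\omega\|r_{k+1}\|=q^{k+1}$. The other $t_j$ have the same norm as $t_k$ and are not parallel to it. Thus $t_k$ wins at $\bar r_k$, and hence at itself.

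The $a_j$ are pairwise non-parallel, have squared norm $1+\gamma^2$ and are orthogonal to $b$. As $|\ip{a_j}{h}|\le\gamma$ and $\|t_k\|<1$, each $a_j$ wins at itself. Finally, $\|h\|^2=\eta^2(1+4/\chi^2)$ tends to $1+2/B>1.8$ as $\xi\to0$. For small $\xi$ it exceeds $|\ip{h}{a_j}|\le\gamma<1.6$, $|\ip{h}{t_k}|<1$ and $|\ip{h}{b}|=3\eta/\chi^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{sweep}]
We treat both values of $\beta$ until the last paragraph. For an integer $n\ge m$ let
\[
A(n)=\frac{3}{4(B+1/2)\,2^n}.
\]
Suppose that the residual is $AW$ with $A=A(n)$, that $\lambda_b=0$, and that the previous direction is absent or orthogonal to $b$. Assume for now that all the other weights stay in $(0,1)$. Proposition~\ref{wins} then determines the selections.

\emph{One sweep.} The first step is along $b$. It leads to $Ar_0'$ and adds $2\chi^2A/3$ to $\lambda_b$. The next atom is $h$, and the conjugate direction is a positive multiple of $u_0=h/\eta+\frac43b$. Then come $a_1,a_2,\dots$, with directions $u_k=a_k+\gamma u_{k-1}$. The step along $u_k$ takes $Ar_k'$ to $Ar_{k+1}'$. Its length is $Aq^k$, except for $k=m-1$, when it is $A(q^{m-1}-\xi)$.

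The coefficient of $b$ in $u_k$ is $\frac43\gamma^k$, so $\lambda_b$ increases throughout. Halfway through the step along $u_T$, with $T\ge m$, it equals
\[
\frac{4A}3\Big(B+\sum_{k<T}\beta^k+\frac{\beta^T}2\Big)=
\begin{cases}
(T+1)/2^n & \text{if }\beta=1,\\
\beta^T/2^n & \text{if }\beta=\sqrt2 .
\end{cases}
\]
This is 1 for $T=2^n-1$ and $T=2n$, respectively. That step is therefore clipped exactly at its midpoint, and the iteration restarts at $A\bar r_T=4^{-\lfloor T/(2m)\rfloor}A\,\bar r_{T\bmod 2m}$. By \eqref{return}, three more steps lead to the residual $-A(n')W$, where
\begin{equation}\label{next}
n'=n+2\lfloor T/(2m)\rfloor+3\log_2(1/\varepsilon).
\end{equation}
Now $\lambda_b=1$ and the last direction is orthogonal to $b$. We call these $T+5$ steps a \emph{sweep}. The next sweep is described in the same way with all signs reversed, and brings $\lambda_b$ back to 0. This alternation goes on forever.

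\emph{The other weights.} Define
\[
\theta_h=\frac3{4\eta},\qquad \theta_{a_j}=\frac{3\gamma^{-j}}{4(1-\gamma^{-2m})}\quad(1\le j\le2m),
\]
and $\theta_a=0$ for the return atoms. All these numbers lie in $[0,1)$, because $\eta>3/4$ and $\gamma^{-2m}\le1/4$. The coefficient of $h$ in $u_k$ is $\frac43\gamma^k\theta_h$. That of $a_j$ is
\[
\sum_{1\le i\le k,\ i\equiv j}\gamma^{k-i}=\frac43\gamma^k\theta_{a_j}-\sum_{i>k,\ i\equiv j}\gamma^{k-i},
\]
where the last sum is at most $4/3$. For $a\ne b$, the step along $u_k$ thus changes $\lambda_a-\theta_a\lambda_b$ by $O(Aq^k)$, and the four remaining steps of the sweep change it by $O(A)$. Its total variation over a sweep is $O(A)$, with a constant independent of $n$.

Start with $r^\circ=A(n_0)W$, $\lambda_b^\circ=0$ and $\lambda_a^\circ=(1-\theta_a)/2$ for $a\neq b$. The value of $A$ is at least halved at each sweep, so at all times
\[
\lambda_a=\frac{1-\theta_a}2+\theta_a\lambda_b+O(A(n_0)).
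\]
For large $n_0$ this lies in $(0,1)$, which justifies our assumption by induction on the steps. Enlarging $n_0$ if necessary, Proposition~\ref{realize} applies and gives an SVM in which the multiplier $C\lambda_b$ equals $0$ and $C$ infinitely often.

\emph{The limit points.} Let $\beta=1$. Each step of a sweep changes $\lambda_b$ by $O(A)$, which tends to zero, and each $\lambda_a-\theta_a\lambda_b$ converges because it has finite total variation. Hence $\|\alpha^{k+1}-\alpha^k\|\to0$, and the limit points form a segment parametrized by $\lambda_b\in[0,1]$. They are optimal because $\Theta(\alpha^k)$ tends to the minimum; see \citet{csmo}, or \eqref{gap} below.
\end{proof}

\section{Restarted Conjugate SMO}\label{sec:restart}

The \emph{age} of $p^k$ is $k-k'$, where $k'\le k$ is the last iteration at which the method restarted. Given a function $\ell(k)\ge0$, CSMO with \emph{schedule} $\ell$ also restarts at iteration $k$ whenever the age would otherwise exceed $\ell(k)$. Thus $\ell\equiv0$ is plain SMO and $\ell\equiv\infty$ is CSMO.

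\begin{proposition}\label{restart}
The following holds for both selection rules.
\begin{enumerate}
\item If $\ell(k)/k\to0$, then on every problem \eqref{dual} the iterates either stop at a dual optimum or converge to one R-linearly.
\item If $\liminf\ell(k)/k>0$, there is a linear classification problem on which a multiplier equals $0$ infinitely often and $C$ infinitely often.
\end{enumerate}
\end{proposition}

In particular, among the schedules for which $\ell(k)/k$ has a limit, those that converge on every problem are exactly the ones with limit zero. The first part combines the standard error bound technique \citep{luo,wang} with a uniform bound on $\gamma_k$. We use the theorem of \citet{hoffman}: the distance from a point to the nonempty solution set of a fixed linear system of equations and inequalities is at most a constant times the largest violation.

\begin{proof}
\emph{Part 1.} Assume that the method does not stop. Let $\alpha^*$ be an optimum and $E_k=\Theta(\alpha^k)-\Theta(\alpha^*)$. Constants may depend on the problem. For feasible $\alpha$,
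\[
\Theta(\alpha)-\Theta(\alpha^*)=\nabla\Theta(\alpha^*)^\top(\alpha-\alpha^*)+\tfrac12\|\alpha-\alpha^*\|_Q^2 ,
\]
and both terms are nonnegative. The optima are therefore the feasible points with $\nabla\Theta(\alpha^*)^\top(\alpha-\alpha^*)=0$ and $Q(\alpha-\alpha^*)=0$. As $E_k$ is bounded, Hoffman's theorem gives an optimum $\bar\alpha$ with $\|\bar\alpha-\alpha^k\|_1=O(\sqrt{E_k})$. The numbers $y_i(\bar\alpha_i-\alpha_i^k)$ add up to zero, and they can be positive only on $I_L$ and negative only on $I_U$. By convexity,
\[
E_k\le\sum_i\sigma_iy_i(\bar\alpha_i-\alpha_i^k)\le\tfrac12\Delta(\alpha^k)\,\|\bar\alpha-\alpha^k\|_1 .
\]
Let $v_k=\sigma_L-\sigma_U$ for the selected pair. Under either rule $v_k$ is at least a constant times $\Delta(\alpha^k)$, because the second order denominators take finitely many positive values. Hence $v_k^2\ge\mu E_k$ for some $\mu>0$.

After an unclipped step the gradient is orthogonal to the last direction. So in all cases $-\nabla\Theta(\alpha^k)^\top p^k=v_k$ and $\|p^k\|_Q\le\|d^k\|_Q\le D$, where $D>0$ bounds all the $\|x_i-x_j\|$. The decrease of $\Theta$ in step $k$ is at least $\rho_kv_k/2$ and at most $E_k$, which gives
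\begin{equation}\label{rho}
\rho_k\le2\sqrt{E_k/\mu}.
\end{equation}
If the step is unclipped, the decrease is $v_k^2/(2\|p^k\|_Q^2)$. In that case
\begin{equation}\label{unclipped}
E_{k+1}\le\Big(1-\frac{\mu}{2D^2}\Big)E_k\qquad\text{and}\qquad\|p^k\|_Q^2\ge\frac\mu2 .
\end{equation}

The number of consecutive clipped steps is bounded, as observed by \citet{lopez} and \citet{csmo}. We include a short argument. After the first one, they are plain SMO steps. Each preserves $y_L\alpha_L+y_U\alpha_U$ and makes one of its two terms a multiple of $C$. Modulo $C$, the $y_i\alpha_i$ therefore remain sums, over disjoint sets of indices, of their values after the first clipped step. This leaves at most $2^N(N+1)^N$ possible points, and none is repeated because $\Theta$ decreases strictly. With \eqref{unclipped}, we obtain a $\vartheta\in(0,1)$ such that, for every schedule,
\begin{equation}\label{gap}
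E_k=O(\vartheta^k).
\end{equation}

The previous direction is only used after an unclipped step, so \eqref{update} and \eqref{unclipped} give $|\gamma_k|\le G=D\sqrt{2/\mu}$. By induction on the age, $\|p^k\|\le\sqrt2\,(1+G)^{\ell(k)}$. From \eqref{rho} and \eqref{gap},
\[
\|\alpha^{k+1}-\alpha^k\|=O\big(\vartheta^{k/2}(1+G)^{\ell(k)}\big).
\]
If $\ell(k)=o(k)$, the right side decays geometrically. Thus $\alpha^k$ converges R-linearly, and its limit is optimal by \eqref{gap}.

\emph{Part 2.} Choose $m\ge8$ with $3/m<\liminf\ell(k)/k$, and take the construction in the proof of Proposition~\ref{sweep} with $\beta=\sqrt2$. Let $T_i$ be the value of $T$ in sweep $i=0,1,\dots$. Since $T=2n$, \eqref{next} gives $T_i\to\infty$ and $T_{i+1}-T_i\le2T_i/m+c$ for a constant $c$. Summing, and using $T_i\to\infty$ to absorb the term $ci$, we get
\[
T_i+5\le c'+\frac3m\sum_{j<i}T_j .
\]
The constant $c'$ does not depend on the number $k_0$ in Proposition~\ref{realize}.

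Without forced restarts, an iteration $k$ in sweep $i$ has age at most $T_i+5$ and satisfies $k\ge k_0+\sum_{j<i}T_j$. Take $k_0\ge mc'/3$ so large that $\ell(k)\ge3k/m$ for all $k\ge k_0$. The age is then at most $3k/m\le\ell(k)$, and the schedule never intervenes during the sweeps. Before them we have $p^k=d^k$, so a forced restart changes nothing. The iterates are therefore those of CSMO, and $C\lambda_b$ equals $0$ and $C$ infinitely often.
\end{proof}

\section{Discussion}\label{sec:disc}

The subsequence in the general convergence theorem for CSMO cannot be removed. For second order selection this already happens with a Gaussian kernel matrix of corank one. For both rules, the oscillation can span the whole box and survive infinitely many restarts. The cause is the conjugate direction itself, since plain SMO converges on the same problems by Proposition~\ref{restart}. The remedy is mild: a schedule such as $\ell(k)=k/\log(k+2)$ allows ever longer conjugate runs and makes the multipliers converge on every problem.

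The examples do not affect the primal vector, which converges, and CSMO still stops under any positive tolerance. They also rely on exact algebraic relations among the patterns, and we make no claim about generic data or floating point arithmetic. We leave open whether a single repeated pattern suffices under first order selection, and what happens for irregular schedules with $\liminf\ell(k)/k=0<\limsup\ell(k)/k$.

\end{document}
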